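# A Sharp Likelihood Inequality for Covariance Tapering at Arbitrary Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-taper approximation of Kaufman, Schervish, and Nychka replaces a Gaussian log-likelihood by a criterion built from sparse matrices. We show that, once divided by a single eigenvalue, it obeys the basic inequality of likelihood theory: its likelihood ratios have mean at most 1. This holds for every nondegenerate Gaussian model, every taper, and every set of locations, and no smaller divisor works against all alternatives. Finite-sample confidence sets and risk bounds follow. For a stationary taper and a stationary covariance with a spectral density, we find the exact supremum of the eigenvalue over all designs.

Severe tapering can make the eigenvalue large. We repair this by adding a constant to the model and sample covariances before tapering. The resulting efficiency theory uses an infinitely smooth taper and a very large constant. It covers polynomially conditioned covariances, stationary or not, that are smooth off the diagonal and comparable to a Matérn covariance. For these the eigenvalue is at most $1+o(1)$, and the criterion asymptotically reproduces the exact score whenever the information is spread over sufficiently many directions. For the Matérn model with unknown smoothness, on a quasi-uniform design in a fixed cube of dimension at most 3, polylogarithmically many nonzero entries per row suffice to maximize the exact log-likelihood over scale and smoothness to within $o(1)$.

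KEY WORDS: Composite likelihood; E-value; Fixed domain asymptotics; Gaussian process; Sparse matrix.

## 1. INTRODUCTION

We study inference about the covariance of a Gaussian process observed at so many irregular locations that the likelihood is too costly to use. Let $Z=(Z(s_1),\dots,Z(s_n))'$ have mean 0 and covariance matrix $\Sigma$, where $s_1,\dots,s_n$ are distinct points of $\mathbb R^d$. Up to a constant, the log-likelihood is

$$l(\Sigma)=-\tfrac12\log|\Sigma|-\tfrac12Z'\Sigma^{-1}Z. \tag{1}$$

Kaufman, Schervish, and Nychka (2008) proposed two sparse substitutes. Both use a correlation matrix $T$ whose entries vanish for locations at distance $\gamma$ or more. The one-taper approximation replaces $\Sigma$ by the entrywise product $\Sigma\circ T$. The two-taper approximation also replaces $ZZ'$ by $ZZ'\circ T$, which makes its score unbiased.

Their simulations favored the second method, but it is not a true log-likelihood, and the usual tools did not apply to it. They proved consistency for a variance parameter under a condition on the eigenvalues of $W=\{(\Sigma\circ T)^{-1}\circ T\}\Sigma$. They checked this condition in one example, which excludes fixed domain sampling, and asked for simpler ones. Behind that request lies a broader question: when may the two-taper criterion be used as though it were the likelihood? We answer in three steps.

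1. For every nondegenerate Gaussian model and every taper, the criterion divided by $\lambda_{\max}(W)$ satisfies the likelihood inequality in finite samples. This divisor is sharp (Theorem 1).
2. For a stationary taper and a stationary covariance with a spectral density, the supremum of $\lambda_{\max}(W)$ over all finite designs is given by an explicit formula (Theorem 2).
3. For polynomially conditioned covariances that are smooth off the diagonal and comparable to a Matérn covariance, an infinitely smooth taper and a very large additive offset reduce the divisor to at most $1+o(1)$. The criterion then agrees asymptotically with the exact log-likelihood in every parameter whose information occupies polylogarithmically more directions than there are occupied cells of side $\gamma$ (Theorems 3 and 4). The last result is for finite-dimensional models whose remaining parameters carry bounded information.

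As far as we know, earlier theory for tapered likelihoods is asymptotic. On a fixed domain, Du, Zhang, and Mandrekar (2009) proved efficiency of the one-taper estimator of the Matérn microergodic parameter for $d=1$. Wang and Loh (2011) treated $d\le3$ and shrinking tapers. Both take the smoothness as known. Stein (2013) extended the fixed domain theory, but found numerically that independent blocks often estimate better. Under increasing domain asymptotics, Shaby and Ruppert (2012) studied the two-taper estimator, and Furrer, Bachoc, and Du (2016) the multivariate one-taper estimator. For the exact likelihood, Castruccio (2026) gives a general fixed domain efficiency theory. Schäfer, Sullivan, and Owhadi (2021) give a different route to fast computation, with guarantees for elliptic Green's functions on homogeneous designs.

The inequality in Theorem 1 is known in learning theory as the central condition (van Erven et al. 2015). The passages from it to confidence sets (Robbins 1970; Wasserman, Ramdas, and Balakrishnan 2020) and to risk bounds (Barron and Cover 1991; T. Zhang 2006) are standard. What is new is that it holds for tapering, with an exact constant. Composite likelihoods have been tempered by asymptotic moment matching (Ribatet, Cooley, and Davison 2012) and through Hölder's inequality (Nguyen, Bagnall-Guerreiro, and Jones 2021), which in effect divides by the number of components. For sums of marginal log-likelihoods, our inequality follows from the Gaussian Hölder inequality of Chen, Dafnis, and Paouris (2015). A general two-taper criterion is not such a sum.

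## 2. TAPERING WITH AN OFFSET

For $M\ge0$, put $C(\Sigma)=(\Sigma+M\mathbf 1\mathbf 1')\circ T$ and

$$l_M(\Sigma)=-\tfrac12\log|C(\Sigma)|-\tfrac12\operatorname{tr}\{C(\Sigma)^{-1}C(ZZ')\}. \tag{2}$$

The two-taper approximation is the case $M=0$. We call $M$ the *offset*. The matrix $C=C(\Sigma)$ vanishes wherever $T$ does, so the offset costs no sparsity. The derivative of (2) in a symmetric direction $X$ is

$$\tfrac12\operatorname{tr}\{A(ZZ'-\Sigma)\},\qquad A=\{C^{-1}(X\circ T)C^{-1}\}\circ T, \tag{3}$$

so the estimating equations are unbiased for every $M$.

The offset has a simple purpose. Severe tapering understates the variance of the smoothest components of the process, so the criterion gives those components too much weight. The term $MT$ assigns them a large variance and thereby discounts them. A diffuse prior on the mean plays the same role in restricted likelihood (Harville 1974).

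Define

$$W(\Sigma)=\{C(\Sigma)^{-1}\circ T\}\Sigma,\qquad \lambda(\Sigma)=\lambda_{\max}\{W(\Sigma)\}.$$

Covariance matrices of the data are positive definite throughout, and $\preceq$ is the positive semidefinite order. We write $\|X\|_2$ and $\|X\|_\infty$ for the Frobenius and operator norms. For $p\in\{2,\infty\}$, set

$$\|X\|_{\Sigma,p}=\|\Sigma^{-1/2}X\Sigma^{-1/2}\|_p,\qquad \delta_p(\Sigma_0,\Sigma_1)=\|\Sigma_1-\Sigma_0\|_{\Sigma_0+\Sigma_1,\,p}.$$

Let $p_\Sigma$ be the $N(0,\Sigma)$ density, and let $\mathrm{KL}(\Sigma_0,\Sigma_1)=\int p_{\Sigma_0}\log(p_{\Sigma_0}/p_{\Sigma_1})$. If $x_1,\dots,x_n$ are the eigenvalues of $(\Sigma_0+\Sigma_1)^{-1}(\Sigma_1-\Sigma_0)$, then

$$\int (p_{\Sigma_0}p_{\Sigma_1})^{1/2}=\prod_i(1-x_i^2)^{1/4}\le\exp\{-\delta_2(\Sigma_0,\Sigma_1)^2/4\}. \tag{4}$$

Finally, for an integrable function $f$, let $[f]$ be the matrix with entries $\int f(\omega)e^{i\omega'(s_j-s_k)}d\omega$.

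## 3. FINITE-SAMPLE RESULTS

### 3.1 The Likelihood Inequality

The first theorem assumes nothing about the locations, the covariance, or the correlation matrix $T$.

**Theorem 1.** *Let $Z\sim N(0,\Sigma_0)$ and $0<\eta\le1/\lambda(\Sigma_0)$. For every covariance matrix $\Sigma_1$ and every $s\in(0,1]$,*

$$E\exp\big[s\eta\{l_M(\Sigma_1)-l_M(\Sigma_0)\}\big]\le\Big(\int p_{C(\Sigma_1)}^{\,s}\,p_{C(\Sigma_0)}^{\,1-s}\Big)^{\eta}\le1. \tag{5}$$

*If $\eta>1/\lambda(\Sigma_0)$, then the left side is infinite for $s=1$ and every sufficiently large multiple $\Sigma_1$ of $\Sigma_0$.*

All proofs are deferred to Appendix B.

The proof covers more than tapering. One may take $C(\Sigma)=\Phi(\Sigma)+R$ in (2), where $R\succeq0$ is fixed and $\Phi$ is any linear map that preserves positive definiteness. Then $W=\Phi^*(C^{-1})\Sigma$, with $\Phi^*$ the adjoint of $\Phi$. This includes independent blocks, pairwise likelihood, and the debiased Whittle likelihood of Sykulski et al. (2019). Inequality (5) also remains true if the alternative has a nonzero mean $\mu$, with $Z-\mu$ replacing $Z$ in $l_M(\Sigma_1)$.

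**Corollary 1.** *Let $\{\Sigma(\theta):\theta\in\Theta\}$ be a model with $\lambda(\Sigma(\theta))\le\Lambda$ for all $\theta$. Write $l_M(\theta)=l_M(\Sigma(\theta))$, and let $\pi$ be a fixed probability measure on $\Theta$.*

*(a) If $Z\sim N(0,\Sigma(\theta_0))$, then with probability at least $1-\alpha$, $\theta_0$ belongs to*

$$\Big\{\theta:\int\exp\big[\{l_M(\tilde\theta)-l_M(\theta)\}/\Lambda\big]\,\pi(d\tilde\theta)<1/\alpha\Big\}.$$

*(b) Let $\Theta$ be finite, and let $\hat\theta$ maximize $l_M(\theta)+2\Lambda\log\pi(\theta)$. If $Z\sim N(0,\Sigma_0)$ with $\lambda(\Sigma_0)\le\Lambda$, then, whether or not $\Sigma_0$ belongs to the model,*

$$E\,\delta_2\{C(\Sigma_0),C(\Sigma(\hat\theta))\}^2\le\Lambda\min_\theta\big\{2\,\mathrm{KL}(\Sigma_0,\Sigma(\theta))-4\log\pi(\theta)\big\}.$$

*(c) In a differentiable model, let $J$ be the covariance matrix of $\nabla l_M(\theta)$ under $\theta$, and let $H_{jk}=\frac12\operatorname{tr}\{C^{-1}(\partial_j\Sigma\circ T)C^{-1}(\partial_k\Sigma\circ T)\}$. Then $J\preceq\Lambda H$.*

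Part (a) holds even for parameters that cannot be estimated consistently. The bound in (b) is $\Lambda$ times the classical bound for the exact likelihood, with the loss measured after tapering. Section 4.2 converts it to the untapered loss. By (c), when $H$ is nonsingular, the sandwich matrix $H^{-1}JH^{-1}$ is at most $\Lambda H^{-1}$, and $H$ does not involve the dense matrix $\Sigma$.

### 3.2 The Least Favorable Design

To use these results we need a bound on $\lambda(\Sigma)$. In the stationary case, the best bound valid for all designs can be found exactly. A *stationary taper* is a continuous, compactly supported correlation function of $s_j-s_k$. It has a spectral density $t$, so that $T=[t]$.

**Theorem 2.** *Let $\Sigma=[f]$ for a nonzero spectral density $f$, and let $T=[t]$ come from a stationary taper. Put $g=f*t+Mt$ and*

$$\Lambda_M=\operatorname*{ess\,sup}_{\omega:\,f(\omega)>0}\ f(\omega)\int\frac{t(\zeta)}{g(\omega+\zeta)}\,d\zeta. \tag{6}$$

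*The supremum of $\lambda(\Sigma)$ over all $n$ and all choices of $s_1,\dots,s_n\in\mathbb R^d$ equals $\Lambda_M$. Moreover, $\lambda([f]+D)\le\max(\Lambda_M,1)$ for every nonnegative diagonal matrix $D$.*

Thus a single number, which does not depend on $n$, calibrates Corollary 1 for fixed domain, increasing domain, and arbitrarily clustered designs.

### 3.3 Example

The Matérn covariance with range $\rho$ and smoothness $\nu$ has $f(\omega)\propto(\rho^{-2}+\|\omega\|^2)^{-\nu-d/2}$.

**Corollary 2.** *For this $f$ and a stationary taper of range $\gamma$, let $m=\int(1+\rho\|\zeta\|)^{2\nu+d}\,t(\zeta)\,d\zeta$.*

*(a) If $m<\infty$, then $\Lambda_M\le m^2$ for all $M$, and $\lim_{M\to\infty}\Lambda_M\le1$.*

*(b) For the Wendland taper $\phi_{d,k}(\|x\|/\gamma)$ with $k\ge1$, $\Lambda_M<\infty$ if and only if $2k+1>2\nu+d$.*

*(c) For every stationary taper, $\Lambda_0\ge c(\rho/\gamma)^d$, where $c>0$ depends only on $d$ and $\nu$.*

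Part (a) verifies the eigenvalue hypothesis of Kaufman et al. (2008, thm. 3) for every sequence of designs, under one moment condition on the taper. By (b), the exponential covariance in the plane needs $k\ge2$ for a bound valid on all designs. The choice $k=1$ lies exactly on the boundary. Parts (a) and (c) show what the offset achieves. Without it, severe tapering forces a large constant. With it, any constant above 1 is attainable at any taper range.

## 4. EFFICIENCY AND THE CHOICE OF TAPER RANGE

We next ask how much information the criterion retains. Stationarity is no longer assumed.

### 4.1 Conditions

Rescale so that the locations lie in $[0,1]^d$. Fix a constant $a\ge2$ and write $L=\log n$. Everything except $a$ and $d$ may change with $n$.

Call a symmetric matrix $X$ *smooth* if $X_{jk}=F(s_j,s_k)$ for $j\ne k$, where

$$|\partial^\alpha F(x,y)|\le a^{|\alpha|+1}(|\alpha|!)^2\,\|x-y\|^{-|\alpha|} \tag{7}$$

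for all multi-indexes $\alpha$ and all $x\ne y$ in $(-1,2)^d$. Call $\Sigma$ *regular* if it is smooth and

$$n^{-a}I\preceq\Sigma\preceq n^aI,\qquad a^{-1}([f]+D)\preceq\Sigma\preceq a([f]+D). \tag{8}$$

Here $D$ is a nonnegative diagonal matrix, and $f$ is a spectral density, possibly zero, satisfying $f\le a$ and $f(\omega+\zeta)\le af(\omega)$ whenever $\|\zeta\|\le\|\omega\|/2$. The regular matrices form a convex set.

Subject to the eigenvalue bounds, Matérn covariances with bounded $\sigma^2$, $\rho$, and $\nu$, and with $\nu$ bounded away from 0, are regular for a suitable $a$, with or without a nugget. Indeed, a mixture of the functions $\exp(-u\|x\|^2)$ is bounded and holomorphic on the complex ball of radius $\|x\|/3$ about $x$, so Cauchy's estimates give (7). The constants do not grow as $\rho\to0$, so increasing domains are included.

Nonstationary examples arise from a fixed Matérn process by multiplying it by a positive analytic function, or by deforming space with an analytic diffeomorphism as in Sampson and Guttorp (1992). Both operations preserve the holomorphic extension, with a smaller radius. They also preserve the Sobolev space on the cube, which gives the comparison in (8).

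We take $T=[t]$ with $t(\omega)=\gamma^dt_1(\gamma\omega)$ and $n^{-a}\le\gamma\le1$. Here $t_1$ is the spectral density of a taper of range 1, and

$$a^{-1}\exp(-a\|\omega\|^{1/2})\le t_1(\omega)\le a\exp(-\|\omega\|^{1/2}/a). \tag{9}$$

Appendix A constructs an isotropic taper with this property. We consider two settings.

- **Setting I (any taper range).** $M=\exp(L^7)$.
- **Setting II (no offset).** $M=0$, and regularity includes the further condition $f(\omega+\zeta)\le a(1+\gamma\|\zeta\|)^af(\omega)$ for all $\omega$ and $\zeta$. For the Matérn class this holds when $\rho/\gamma$ is bounded.

Partition $\mathbb R^d$ into a grid of cubes of side $\gamma$, and let $N$ be the number of cubes that contain a location.

### 4.2 The Information Retained

**Theorem 3.** *In either setting there is an $n_0=n_0(a,d)$ such that the following holds for $n\ge n_0$. Let $\Sigma$ be regular, let $X$ be smooth, and put*

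$$\Delta=L^{-6}\|X\|_{\Sigma,2}+N^{1/2}L^{9d}\|X\|_{\Sigma,\infty}+n^{-1}.$$

*(a) In Setting I, $\lambda(\Sigma)\le1+L^{-6}$. In Setting II, $\lambda(\Sigma)$ is bounded in terms of $a$ and $d$.*

*(b) $\|X\circ T\|_{C(\Sigma),2}\ge\|X\|_{\Sigma,2}-\Delta$.*

*(c) The derivatives of $l_M$ and $l$ at $\Sigma$ in the direction $X$ differ by*

$$\tfrac12\operatorname{tr}\{E(\Sigma^{-1/2}ZZ'\Sigma^{-1/2}-I)\},$$

*where $E$ is a nonrandom symmetric matrix with $\|E\|_2\le\Delta$.*

The exact score in the direction $X$ has variance $\|X\|_{\Sigma,2}^2/2$. By (c), the tapered score differs from it by a centered variable with variance at most $\Delta^2/2$. The ratio $\|X\|_{\Sigma,2}^2/\|X\|_{\Sigma,\infty}^2$ counts the directions over which the information is spread, and it equals $n$ for a scale parameter. If this ratio is large relative to $NL^{18d}$, and the information is bounded away from 0, the two scores are asymptotically equal.

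Apart from the logarithms, this threshold cannot be lowered. Take $\Sigma=I$ on a square grid filling the cube, with $\gamma\le1/8$ and $\gamma$ at least a large constant times the grid spacing. Let $X_{jk}=F\{(s_j-s_k)/\gamma\}$, where $F(x)=\chi(x-2u)+\chi(x+2u)$, $u$ is a unit vector, and $\chi$ is the cutoff function of Appendix A. Then $X$ is smooth for a suitable $a$. Row sums give $\|X\|_\infty=O(n\gamma^d)$, while $\|X\|_2^2$ has order $n^2\gamma^d$. So the ratio is at least of order $N$. Yet $X\circ T=0$ for every taper of range $\gamma$, and all the information is lost.

Applying (b) with $\Sigma=(\Sigma_0+\Sigma_1)/2$ and $X=(\Sigma_1-\Sigma_0)/2$ gives, for any two regular matrices,

$$\delta_2\{C(\Sigma_0),C(\Sigma_1)\}\ge(1-L^{-6})\,\delta_2(\Sigma_0,\Sigma_1)-N^{1/2}L^{9d}\,\delta_\infty(\Sigma_0,\Sigma_1)-n^{-1}. \tag{10}$$

Note that $\delta_\infty\le1$. So when the truth and the candidates are regular, Corollary 1(b) also bounds the untapered loss, up to a constant factor and an additive term $O(NL^{18d})$. No parametric form is needed.

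### 4.3 Agreement With the Exact Likelihood

Let $\theta=(\psi,\varphi)$ range over a product of two compact sets contained in $[-a,a]^p$, with $p\le a$. Let $\theta_0=(\psi_0,\varphi_0)$ be the true value. The component $\varphi$ may be absent. It represents parameters about which the data carry bounded information, such as the Matérn range on a fixed domain. Assume that, for all parameter values:

- **(C1)** $\Sigma(\theta)$ is regular, and $\|\Sigma(\theta)-\Sigma(\tilde\theta)\|_\infty\le n^a\|\theta-\tilde\theta\|$.
- **(C2)** The pair $\Sigma(\psi_0,\varphi)$, $\Sigma(\psi,\varphi)$ satisfies $\delta_2\ge N^{1/2}L^{9d+6}\,\delta_\infty$.
- **(C3)** $\mathrm{KL}\{\Sigma(\theta_0),\Sigma(\psi_0,\varphi)\}\le a$.

Write $\mathrm{LR}(\psi,\varphi)=l(\psi,\varphi)-l(\psi_0,\varphi)$, and define $\mathrm{LR}_M$ from $l_M$ in the same way.

**Theorem 4.** *Assume (C1)–(C3) in either setting. For $n\ge n_0(a,d)$, with probability at least $1-n^{-2}$, every $\theta$ satisfies*

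$$\max\{\mathrm{LR}(\theta),\mathrm{LR}_M(\theta)\}<-L\qquad\text{or}\qquad|\mathrm{LR}_M(\theta)-\mathrm{LR}(\theta)|\le1/L.$$

*On this event, every joint maximizer $(\hat\psi,\hat\varphi)$ of $l_M$ satisfies*

$$l(\hat\psi,\hat\varphi)\ge\max_\psi l(\psi,\hat\varphi)-2/L. \tag{11}$$

So the two surfaces agree in $\psi$ wherever either one is appreciable. In particular, the likelihood ratio statistics for $\psi_0$ at a given $\varphi$ agree asymptotically, with no sandwich correction. The theorem needs neither differentiability in $\theta$ nor a limiting design.

### 4.4 Example

Write the Matérn spectral density as $e^{\tau}(\rho^{-2}+\|\omega\|^2)^{-\nu-d/2}$. Then $e^\tau$ is $\sigma^2/\rho^{2\nu}$ times a function of $\nu$.

**Corollary 3.** *Let $d\le3$, and let $(\tau,\nu,\rho)$ range over a fixed compact rectangle in $\mathbb R\times(0,\infty)^2$ containing the true value. Suppose that the locations are at least $n^{-a}$ apart, and that every point of $[0,1]^d$ lies within $h$ of one of them. Let the taper satisfy (9), with $hL^{35}\le\gamma\le1$. Take either $M=\exp(L^7)$, or $M=0$ with $\gamma$ fixed. Then for all large $n$ the conclusions of Theorem 4 hold with $\psi=(\tau,\nu)$ and $\varphi=\rho$.*

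On a quasi-uniform design, where the separation is of order $h$, the choice $\gamma=hL^{35}$ leaves $O(L^{35d})$ nonzero entries per row.

## 5. DISCUSSION

The matrix $W$ first appeared in a technical condition for consistency. Its largest eigenvalue turns out to be the exact factor by which the two-taper criterion must be divided to obey the likelihood inequality. This yields inference without an asymptotic framework, and Theorem 2 computes the factor for stationary models. The same formula explains why severe tapering inflates the factor and why an offset reduces it.

The two parts of the article differ in practical reach. Theorems 1 and 2 have exact constants and apply to the Wendland tapers in common use, although the confidence sets in Corollary 1 are conservative. Theorems 3 and 4 are proved only for tapers satisfying (9), which excludes the Wendland family. Their logarithmic exponents are not optimized, and the offset $\exp(L^7)$ would require extended precision. They identify the order of sparsity that is compatible with efficiency, and should not be read as tuning advice. Formula (6) can be evaluated for moderate offsets, but we have not carried out a numerical study.

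We also make no efficiency claim for parameters whose information lies in few directions, such as the range on a fixed domain. Corollary 1(a) still covers them, but a large offset discards information about them.

## APPENDIX A: AUXILIARY FACTS

*Jensen's inequality for positive maps* (cf. Davis 1957). Let $\Psi$ be a linear map that preserves positive semidefiniteness, with $\Psi(I)\preceq I$. Let $\kappa$ be convex on $(0,\infty)$ with $\kappa(1)=0$. If $B$ is positive definite, then so is $I+\Psi(B-I)$, and

$$\operatorname{tr}\kappa\{I+\Psi(B-I)\}\le\operatorname{tr}\Psi\{\kappa(B)\}. \tag{A.1}$$

To see this, let $B=\sum b_jP_j$ be the spectral decomposition, and let $u$ be a unit eigenvector of $I+\Psi(B-I)$. Its eigenvalue is $\sum w_jb_j+1-\sum w_j$, where $w_j=u'\Psi(P_j)u\ge0$ and $\sum w_j\le1$. Apply convexity and sum over an orthonormal eigenbasis.

*Change of norm.* For Hermitian $X$, a complex matrix $P$, and $p\in\{2,\infty\}$,

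$$P^*\Sigma P\preceq c\tilde\Sigma\quad\text{implies}\quad\|P^*XP\|_{\tilde\Sigma,p}\le c\|X\|_{\Sigma,p}, \tag{A.2}$$

because $\|\Sigma^{1/2}P\tilde\Sigma^{-1/2}\|_\infty^2\le c$.

*Modulation.* Let $e_\omega=(e^{i\omega's_j})_{j\le n}$, $U_\zeta=\operatorname{diag}(e_\zeta)$, and $X^\zeta=U_\zeta XU_\zeta^*$. Then $[f]=\int f(\omega)e_\omega e_\omega^*\,d\omega$, and

$$[f]^\zeta=[f(\cdot-\zeta)],\qquad (X^{-1})^\zeta=(X^\zeta)^{-1},\qquad X\circ[f]=\int f(\zeta)X^\zeta\,d\zeta. \tag{A.3}$$

*Quadratic forms.* If $\xi\sim N(0,I)$ and $H$ is symmetric, then

$$\Pr\{|\xi'H\xi-\operatorname{tr}H|>4x\|H\|_2\}\le4e^{-x}. \tag{A.4}$$

Indeed, when $\|H\|_2=1/4$, diagonalization gives $E\exp\{\pm(\xi'H\xi-\operatorname{tr}H)\}\le\exp(2\|H\|_2^2)<2$.

*Cutoff functions.* Write $G(x)=\int\hat G(\omega)e^{i\omega'x}d\omega$. Suppose that $G$ is supported in a fixed bounded set and $|\partial^\alpha G|\le b^{|\alpha|+1}(|\alpha|!)^2\varepsilon^{-|\alpha|}$ for all $\alpha$. Integrating by parts $j$ times, with $j$ a small multiple of $(\varepsilon\|\omega\|)^{1/2}$, gives

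$$|\hat G(\omega)|\le c_1\exp\{-c_2(\varepsilon\|\omega\|)^{1/2}\}, \tag{A.5}$$

with constants independent of $\varepsilon$. By Leibniz's rule, products satisfy derivative bounds of the same form. The case $\varepsilon=1$ is the Gevrey class of order 2, which contains cutoff functions. Fix a radial $\chi$ in this class with $0\le\chi\le1$, equal to 1 for $\|x\|\le1/2$ and to 0 for $\|x\|\ge1$.

*A taper satisfying (9).* Normalize the self-convolution of $\chi(2\,\cdot)$ to be a correlation function, and call its spectral density $t_0$. Multiply it by the correlation function with spectral density proportional to $\exp(-\|\omega\|^{1/2})$. Then $t_1$ is the convolution of the two densities. For large enough $a$, the upper bound in (9) follows from (A.5) for $t_0$. The lower bound follows from $\|\omega-\zeta\|^{1/2}\le\|\omega\|^{1/2}+\|\zeta\|^{1/2}$.

## APPENDIX B: PROOFS

### Proof of Theorem 1

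We treat the general form $C(\Sigma)=\Phi(\Sigma)+R$. Tapering is the case $\Phi(\Sigma)=\Sigma\circ T$ and $R=MT$. Write $C_i=C(\Sigma_i)$, and define

$$\Psi(Y)=C_0^{-1/2}\,\Phi(\Sigma_0^{1/2}Y\Sigma_0^{1/2})\,C_0^{-1/2}.$$

Both $\Psi$ and its adjoint $\Psi^*$ preserve positive semidefiniteness. Moreover,

$$S:=I-\Psi(I)=C_0^{-1/2}RC_0^{-1/2}\succeq0,\qquad \Psi^*(I)=\Sigma_0^{1/2}\Phi^*(C_0^{-1})\Sigma_0^{1/2}.$$

The last matrix is similar to $W(\Sigma_0)$. Put $Z=\Sigma_0^{1/2}\xi$ and $B=C_0^{1/2}C_1^{-1}C_0^{1/2}$. Since $C_0^{-1/2}C(ZZ')C_0^{-1/2}=\Psi(\xi\xi')+S$,

$$2\{l_M(\Sigma_1)-l_M(\Sigma_0)\}=\log|B|-\operatorname{tr}\{S(B-I)\}-\xi'\Psi^*(B-I)\xi. \tag{B.1}$$

Let $B_s=I+s(B-I)$. Because $\eta\Psi^*(I)\preceq I$, we may apply (A.1) to the map $\eta\Psi^*$ with $\kappa=-\log$. Thus $I+\eta\Psi^*(B_s-I)$ is positive definite, and

$$\begin{aligned}\log|I+\eta\Psi^*(B_s-I)|&\ge\eta\operatorname{tr}\Psi^*(\log B_s)=\eta\operatorname{tr}\{(I-S)\log B_s\}\\&\ge\eta\log|B_s|-s\eta\operatorname{tr}\{S(B-I)\}.\end{aligned}$$

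The last step uses $\log B_s\preceq B_s-I$. By (B.1) and Gaussian integration, twice the logarithm of the left side of (5) equals

$$s\eta\log|B|-s\eta\operatorname{tr}\{S(B-I)\}-\log|I+\eta\Psi^*(B_s-I)|.$$

This is at most $\eta(s\log|B|-\log|B_s|)$. The integral in (5) equals $|B|^{s/2}|B_s|^{-1/2}$, and it is at most 1 by Hölder's inequality. This proves (5).

If the alternative has mean $\mu=\Sigma_0^{1/2}b$, the exponent in the Gaussian integral becomes

$$-\tfrac12x'\{I-s\eta\Psi^*(I)\}x-\tfrac12s\eta\,(x-b)'\Psi^*(B)(x-b).$$

Both quadratic forms are nonnegative, so completing the square shows that the integral is largest at $b=0$.

Finally, let $\Sigma_1=u\Sigma_0$ with $u\to\infty$. Then $B\to0$, so $I+\eta\Psi^*(B-I)\to I-\eta\Psi^*(I)$. If $\eta>1/\lambda(\Sigma_0)$, the limit has a negative eigenvalue, and the Gaussian integral diverges for large $u$. ∎

### Proof of Corollary 1

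Let $\eta=1/\Lambda$. Part (a) follows from (5) with $s=1$, Fubini's theorem, and Markov's inequality.

For (b), write $C_\theta=C(\Sigma(\theta))$ and

$$V_\theta=\tfrac\eta2\{l_M(\theta)-l_M(\Sigma_0)\}+\tfrac\eta4\delta_2(C_0,C_\theta)^2+\log\pi(\theta).$$

By (4) and (5) with $s=1/2$, $E\sum_\theta e^{V_\theta}\le1$. Hence $EV_{\hat\theta}\le0$. Also $E\{l_M(\Sigma_0)-l_M(\theta)\}=\mathrm{KL}(C_0,C_\theta)$. The definition of $\hat\theta$ therefore gives, for every $\theta$,

$$E\,\delta_2(C_0,C_{\hat\theta})^2\le2\,\mathrm{KL}(C_0,C_\theta)-4\Lambda\log\pi(\theta).$$

Now define $\Psi$ at $\Sigma(\theta)$ instead of $\Sigma_0$. Let $Y=\Sigma(\theta)^{-1/2}\Sigma_0\Sigma(\theta)^{-1/2}$ and $\kappa(x)=x-1-\log x\ge0$. By (A.1),

$$2\,\mathrm{KL}(C_0,C_\theta)=\operatorname{tr}\kappa\{I+\Psi(Y-I)\}\le\operatorname{tr}\{\Psi^*(I)\kappa(Y)\}\le2\Lambda\,\mathrm{KL}(\Sigma_0,\Sigma(\theta)).$$

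For (c), keep this $\Psi$ and let $Y=C^{-1/2}(\sum_ju_j\partial_j\Sigma\circ T)C^{-1/2}$. Then $u'Hu=\|Y\|_2^2/2$, and by (3), $u'Ju=\|\Psi^*(Y)\|_2^2/2$. Apply (A.1) to $\eta\Psi^*$, with $\kappa(x)=(x-1)^2$ and $B-I$ a small multiple of $Y$. This gives $\eta\|\Psi^*(Y)\|_2^2\le\operatorname{tr}\{\Psi(I)Y^2\}\le\|Y\|_2^2$. ∎

### Proof of Theorem 2

The density $t$ is bounded and analytic, hence positive almost everywhere. So $g$ is continuous and strictly positive.

Let $\Sigma=[f]+D$, so that $C=[g]+D$. By (A.3) and the symmetry of $t$,

$$u^*(C^{-1}\circ T)u=\int t(\zeta)\,(U_\zeta u)^*C^{-1}(U_\zeta u)\,d\zeta. \tag{B.2}$$

Take $u=\Sigma v$. Then $U_\zeta u=\int e_{\omega+\zeta}\,f(\omega)(e_\omega^*v)\,d\omega+DU_\zeta v$. For any complex vector $w$, the Cauchy–Schwarz inequality gives

$$|w^*U_\zeta u|^2\le(w^*Cw)\Big\{\int\frac{f(\omega)^2|e_\omega^*v|^2}{g(\omega+\zeta)}\,d\omega+v^*Dv\Big\}.$$

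So the expression in braces bounds $(U_\zeta u)^*C^{-1}(U_\zeta u)$. Integrating in (B.2) yields

$$v^*\Sigma(C^{-1}\circ T)\Sigma v\le\Lambda_M\,v^*[f]v+v^*Dv.$$

This proves both upper bounds.

For the converse, take $D=0$ and $0<\Lambda'<\Lambda_M$. Choose a bounded set $\Omega$ of positive measure on which $f$ is positive and bounded and the function in (6) exceeds $\Lambda'$. Let $s_1,s_2,\dots$ be dense in $\mathbb R^d$, and for each $n$ put $u=\int_\Omega f(\omega)e_\omega\,d\omega$. The Cauchy–Schwarz inequality gives $u^*\Sigma^{-1}u\le\int_\Omega f$.

The quantity $(U_\zeta u)^*C^{-1}(U_\zeta u)$ is the squared norm, in $L^2(g)$, of the projection of $(f1_\Omega)(\cdot-\zeta)/g$ onto the span of $e^{i\omega's_1},\dots,e^{i\omega's_n}$. These spans increase to a dense subspace, by uniqueness of Fourier transforms. The quantity therefore increases to $\int_\Omega f(\omega)^2/g(\omega+\zeta)\,d\omega$. Monotone convergence in (B.2) gives

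$$\lim_nu^*(C^{-1}\circ T)u\ge\Lambda'\int_\Omega f.$$

Since $C^{-1}\circ T\preceq\lambda(\Sigma)\Sigma^{-1}$, it follows that $\liminf_n\lambda(\Sigma)\ge\Lambda'$. ∎

### Proof of Corollary 2

(a) The ratio $f(\omega+\zeta)/f(\omega)$ and its reciprocal are both at most $(1+\rho\|\zeta\|)^{2\nu+d}$. Jensen's inequality then gives $g\ge f*t\ge f/m$, so

$$f(\omega)t(\zeta)/g(\omega+\zeta)\le m(1+\rho\|\zeta\|)^{2\nu+d}\,t(\zeta).$$

Hence $\Lambda_M\le m^2$.

Let $F_M(\omega)$ be the function in (6). By dominated convergence, $F_M$ is continuous and decreases pointwise to 0 as $M\to\infty$. Dini's theorem makes this convergence uniform on compact sets. As $\|\omega\|\to\infty$, $f(\omega+\zeta)/f(\omega)\to1$ for each $\zeta$. Two further applications of dominated convergence give $(f*t)(\omega+\zeta)/f(\omega)\to1$ and then $F_0(\omega)\to1$. Since $F_M\le F_0$, we obtain $\lim_M\Lambda_M\le1$.

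(b) The density $t$ is bounded above and below by positive multiples of $(1+\|\zeta\|)^{-d-2k-1}$ (Wendland 2005, thm. 10.35). So $m<\infty$ when $2k+1>2\nu+d$. Conversely, splitting the convolution at $\|\zeta\|=\|\omega\|/2$ shows that $g$ is at most a multiple of $f+t$. For fixed $\omega$, $t(\zeta)/g(\omega+\zeta)$ is then at least a multiple of $\min\{1,(1+\|\zeta\|)^{2\nu-2k-1}\}$. This is not integrable when $2k+1\le2\nu+d$.

(c) When $M=0$, we have $g\le\sigma^2\sup t$, where $\sigma^2=\int f$. Hence $\Lambda_0\ge f(0)/(\sigma^2\sup t)$. Here $f(0)/\sigma^2$ is a multiple of $\rho^d$, and $\sup t$ is at most $(2\pi)^{-d}$ times the volume of a ball of radius $\gamma$. ∎

### Proof of Theorem 3

Implied constants depend only on $a$ and $d$. We write $\epsilon_n$ for any *negligible* quantity, meaning one that is $O(n^{-j})$ for every $j$. Put

$$r_0=L^3/\gamma,\qquad\varepsilon=\gamma/L^{10},\qquad r_1=L^{13}/\gamma,\qquad\tilde\Sigma=\Sigma+e^{L^2}[1_{\|\omega\|\le r_1}].$$

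By (9), $\int_{\|\zeta\|>r_0}t$ is negligible.

*Step 1: tapering has a small effect in the norm of $\tilde\Sigma$.* We claim that for $\|\zeta\|\le2r_0$ and $p\in\{2,\infty\}$,

$$\|X^\zeta-X\|_{\tilde\Sigma,p}\le O(L^{-7})\|X\|_{\Sigma,p}+\epsilon_n. \tag{B.3}$$

Let $m(x)=(e^{i\zeta'x}-1)\chi(x/\varepsilon)$. Split $X^\zeta-X$ into the near part $X\circ[\hat m]$ and a remainder. We have $\hat m(\omega)=\varepsilon^d\{\hat\chi(\varepsilon\omega-\varepsilon\zeta)-\hat\chi(\varepsilon\omega)\}$, so

$$\int|\hat m|\le\varepsilon\|\zeta\|\int\|\nabla\hat\chi\|=O(L^{-7}),\qquad\int_{\|\omega\|>r_1/2}|\hat m|=\epsilon_n.$$

The second bound uses (A.5) and $\varepsilon r_1=L^3$.

If $\|\omega\|\le r_1/2$, the conditions on $f$ give $f(x-\omega)\le a\{f(x)+1_{\|x\|\le r_1}\}$ for all $x$. By (8), $\Sigma^\omega\preceq a^3\tilde\Sigma$. For every $\omega$ we also have $\Sigma^\omega\preceq n^{2a}\tilde\Sigma$. Hence, by (A.2) and (A.3),

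$$\|X\circ[\hat m]\|_{\tilde\Sigma,p}\le\int|\hat m(\omega)|\,\|X^\omega\|_{\tilde\Sigma,p}\,d\omega=O(L^{-7})\|X\|_{\Sigma,p}.$$

The remainder has entries $G(s_j,s_k)$, including on the diagonal, where

$$G(x,y)=F(x,y)\,(e^{i\zeta'(x-y)}-1)\,[1-\chi\{(x-y)/\varepsilon\}]\,\chi_0(x)\chi_0(y).$$

Here $\chi_0$ is a fixed Gevrey cutoff of order 2, equal to 1 on $[0,1]^d$ and supported in $(-1,2)^d$. The function $G$ vanishes for $\|x-y\|\le\varepsilon/2$, and $\|\zeta\|\le1/\varepsilon$. By (7), the bound (A.5) therefore applies to $G$ on $\mathbb R^{2d}$.

Write the remainder as $\iint\hat G(\omega,-\tilde\omega)\,e_\omega e_{\tilde\omega}^*\,d\omega\,d\tilde\omega$. By (A.5), the region where $\|\omega\|$ or $\|\tilde\omega\|$ exceeds $r_1$ contributes a matrix of negligible norm. On the remaining region $\hat G$ is bounded. By the Cauchy–Schwarz inequality, the corresponding bilinear form in $v$ and $w$ is at most

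$$O(r_1^d)\,e^{-L^2}(v^*\tilde\Sigma v)^{1/2}(w^*\tilde\Sigma w)^{1/2}.$$

Since $\tilde\Sigma\succeq n^{-a}I$ and $\|\cdot\|_2\le n^{1/2}\|\cdot\|_\infty$, the remainder is negligible in both norms. This proves (B.3).

Now $(X\circ T)^\zeta=\int t(\omega)X^{\zeta+\omega}d\omega$. Use (B.3) for $\|\omega\|\le r_0$, and the bound $2n^{2a}\|X\|_{\Sigma,p}$ elsewhere. We obtain

$$\|(X\circ T)^\zeta-X\|_{\tilde\Sigma,p}\le O(L^{-7})\|X\|_{\Sigma,p}+\epsilon_n\qquad(\|\zeta\|\le r_0). \tag{B.4}$$

*Step 2: proof of (a).* Let $C=C(\Sigma)$ and $w(\zeta)=\|\Sigma^{1/2}(C^\zeta)^{-1}\Sigma^{1/2}\|_\infty$. By (A.3), $\lambda(\Sigma)\le\int tw$. Also $C\succeq n^{-a}I$, so $w\le n^{2a}$.

In Setting I, let $\|\zeta\|\le r_0$. For $\|\omega\|\le r_1$, (9) gives

$$Mt(\omega-\zeta)\ge\exp\{L^7-O(L^{13/2})\}\ge e^{L^2}.$$

Hence $MT^\zeta\succeq\tilde\Sigma-\Sigma$. By (B.4) with $X=\Sigma$,

$$C^\zeta\succeq\Sigma-O(L^{-7})\tilde\Sigma+(\tilde\Sigma-\Sigma)\succeq\{1-O(L^{-7})\}\Sigma.$$

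Thus $\int tw\le1+O(L^{-7})$.

In Setting II, (8) and the additional condition give $\Sigma^\omega\succeq a^{-3}(1+\gamma\|\omega\|)^{-a}\Sigma$. Averaging in $C^\zeta=\int t(\omega)\Sigma^{\zeta+\omega}d\omega$ shows that $w(\zeta)=O\{(1+\gamma\|\zeta\|)^a\}$. Thus $\int tw=O(1)$.

*Step 3: a subspace on which the offset is negligible.* We use vectors with vanishing local moments, as in wavelet compression (Beylkin, Coifman, and Rokhlin 1991). Let $k=\lceil L^{16}\rceil$. Let $\mathcal V$ consist of the vectors $v$ such that $\sum_{s_j\in\mathcal Q}v_ju(s_j)=0$ for every grid cube $\mathcal Q$ and every polynomial $u$ of degree less than $k$. Its codimension is at most $q=Nk^d$.

For $\|\omega\|\le L^{15}/\gamma$, the Taylor remainder of $e^{i\omega'x}$ on a cube is at most $(d^{1/2}L^{15})^k/k!\le e^{-k}$. Hence $|e_\omega^*v|\le n^{1/2}e^{-k}\|v\|$ for $v\in\mathcal V$. Also, for $\|\zeta\|\le r_0$,

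$$M\int_{\|\omega\|>L^{15}/\gamma}t(\omega-\zeta)\,d\omega=O\{\exp(L^7-cL^{15/2})\}=\epsilon_n$$

for some $c>0$. So both $\tilde\Sigma-\Sigma$ and $MT^\zeta$ are negligible as quadratic forms on $\mathcal V$.

Let the columns of a real matrix $P$ form a basis of $\mathcal V$ with $P'\Sigma P=I$. (If $\mathcal V=\{0\}$, omit all terms containing $P$.) Then $P'\tilde\Sigma P\preceq2I$. Put $Y=\Sigma^{-1/2}X\Sigma^{-1/2}$. By (A.2) and (B.4), for $\|\zeta\|\le r_0$,

$$\|P'C^\zeta P-I\|_\infty=O(L^{-7}),\qquad\|P'(X\circ T)^\zeta P-P'XP\|_2\le O(L^{-7})\|Y\|_2+\epsilon_n. \tag{B.5}$$

The matrix $Q=\Sigma^{1/2}P$ has orthonormal columns, and $\Pi=QQ'$ is a projection of corank at most $q$. Therefore

$$\Pi Y\Pi=Q(P'XP)Q',\qquad\|Y-\Pi Y\Pi\|_2\le2q^{1/2}\|Y\|_\infty. \tag{B.6}$$

Note that $q^{1/2}=O(N^{1/2}L^{8d})$.

*Step 4: proof of (b).* By (A.2) and (B.5) at $\zeta=0$,

$$\{1+O(L^{-7})\}\|X\circ T\|_{C,2}\ge\|P'(X\circ T)P\|_2\ge\|P'XP\|_2-O(L^{-7})\|Y\|_2-\epsilon_n.$$

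By (B.6), $\|P'XP\|_2\ge\|Y\|_2-2q^{1/2}\|Y\|_\infty$. This proves (b).

*Step 5: proof of (c).* By (3) and (A.3), $E=\int t(\zeta)(F_\zeta-Y)\,d\zeta$, where

$$F_\zeta=\Sigma^{1/2}(C^\zeta)^{-1}(X\circ T)^\zeta(C^\zeta)^{-1}\Sigma^{1/2}.$$

The Schur product theorem gives $\pm(X\circ T)^\zeta\preceq\|Y\|_\infty C^\zeta$. Hence $\|F_\zeta\|_\infty\le w(\zeta)\|Y\|_\infty$, and the region $\|\zeta\|>r_0$ contributes at most $\epsilon_n\|Y\|_\infty$ to $\|E\|_2$.

For $\|\zeta\|\le r_0$, put $K_\zeta=(P'C^\zeta P)^{-1}$ and

$$\tilde F_\zeta=QK_\zeta\,P'(X\circ T)^\zeta P\,K_\zeta Q'.$$

The matrix $(C^\zeta)^{-1}-PK_\zeta P'$ annihilates the columns of $C^\zeta P$, so its rank is at most $q$. It follows that $F_\zeta-\tilde F_\zeta$ has rank at most $2q$. Also $\|\tilde F_\zeta\|_\infty\le\|K_\zeta\|_\infty\|Y\|_\infty\le2\|Y\|_\infty$. Thus

$$\|F_\zeta-\tilde F_\zeta\|_2\le(2q)^{1/2}\{w(\zeta)+2\}\|Y\|_\infty.$$

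By (B.5) and (B.6),

$$\|\tilde F_\zeta-Y\|_2\le O(L^{-7})\|Y\|_2+2q^{1/2}\|Y\|_\infty+\epsilon_n.$$

Integrate these two bounds against $t$, and use $\int tw=O(1)$ from Step 2. This gives $\|E\|_2\le\Delta$ for large $n$. ∎

### Proof of Theorem 4

Fix $\theta=(\psi,\varphi)$. Put $\Sigma_0=\Sigma(\psi_0,\varphi)$, $\Sigma_1=\Sigma(\theta)$, and $\delta_p=\delta_p(\Sigma_0,\Sigma_1)$. Let $\mathcal B_\theta$ be the event that

$$\max\{\mathrm{LR}(\theta),\mathrm{LR}_M(\theta)\}\ge-2L\qquad\text{and}\qquad|\mathrm{LR}_M(\theta)-\mathrm{LR}(\theta)|>1/(2L).$$

We first show that $\mathcal B_\theta$ has probability $O(e^{-L^2})$ under $N(0,\Sigma_0)$.

*Case 1: $\delta_2\ge L^2$.* By (10) and (C2), $\delta_2\{C(\Sigma_0),C(\Sigma_1)\}\ge L^2/2$. By Theorem 3(a), Theorem 1 applies with a constant $\eta=\eta(a,d)\in(0,1]$. Markov's inequality, (4), and (5) with $s=1/2$ give

$$\Pr\{\mathrm{LR}_M(\theta)\ge-2L\}\le\exp(\eta L-\eta L^4/16).$$

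Likewise, (4) gives $\Pr\{\mathrm{LR}(\theta)\ge-2L\}\le\exp(L-L^4/4)$.

*Case 2: $\delta_2<L^2$.* By (C2), $\delta_\infty\le1/3$. Let $X=(\Sigma_1-\Sigma_0)/2$, and let $\Gamma_u=(\Sigma_0+\Sigma_1)/2+uX$ for $|u|\le1$. Each $\Gamma_u$ is regular, and $\frac23\Gamma_0\preceq\Gamma_u\preceq\frac43\Gamma_0$. Hence $\|X\|_{\Gamma_u,p}\le\frac32\delta_p$. By Theorem 3(c) and (C2),

$$\mathrm{LR}_M(\theta)-\mathrm{LR}(\theta)=\frac12\int_{-1}^1\operatorname{tr}\{E_u(\Gamma_u^{-1/2}ZZ'\Gamma_u^{-1/2}-I)\}\,du,\qquad\|E_u\|_2=O(L^{-4}).$$

The mean of this difference is $O(L^{-2})$, because $\|\Sigma_0-\Gamma_u\|_{\Gamma_u,2}=O(L^2)$. Its centered part has the form $\xi'H\xi-\operatorname{tr}H$ with $\|H\|_2=O(L^{-4})$, because $\Sigma_0\preceq2\Gamma_u$. By (A.4) with $x=L^2$, the difference is $O(L^{-2})$ outside an event of probability at most $4e^{-L^2}$.

*Change of measure.* Let $\mu_i$ be the eigenvalues of $\Sigma_0^{-1}\Sigma(\theta_0)$. By (C3), $\sum(\mu_i-1-\log\mu_i)\le2a$. So the $\mu_i$ are bounded away from 0 and $\infty$, and $\sum(\mu_i-1)^2=O(1)$. For some $s=s(a)>1$, therefore,

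$$\int p_{\Sigma(\theta_0)}^{\,s}\,p_{\Sigma_0}^{\,1-s}=\prod_i\mu_i^{-s/2}(1-s+s/\mu_i)^{-1/2}=O(1),$$

since the logarithm of each factor is $O\{(\mu_i-1)^2\}$. By Hölder's inequality, $\mathcal B_\theta$ has probability $O\{e^{-(1-1/s)L^2}\}$ under the true law.

*Uniformity.* By Markov's inequality, $\|Z\|^2\le n^{a+4}$ with probability at least $1-n^{-3}$. On this event, (3) and $C(\Sigma)\succeq n^{-a}I$ show that $l_M$ is Lipschitz on the convex set of regular matrices, with constant $n^{O(1)}$. This constant does not depend on $M$, and the same bound holds for $l$. By (C1), $\mathrm{LR}$ and $\mathrm{LR}_M$ are $n^{O(1)}$-Lipschitz in $\theta$.

So there is a fixed net of $n^{O(1)}$ parameter values on which both functions are determined to within $1/n$. A union bound over the events $\mathcal B_\theta$ on this net proves the first assertion.

For (11), let $\tilde\psi$ maximize $l(\cdot,\hat\varphi)$. Both $\mathrm{LR}(\tilde\psi,\hat\varphi)$ and $\mathrm{LR}_M(\hat\psi,\hat\varphi)$ are nonnegative, so the second alternative holds at both points. Hence

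$$\mathrm{LR}(\hat\psi,\hat\varphi)\ge\mathrm{LR}_M(\hat\psi,\hat\varphi)-1/L\ge\mathrm{LR}_M(\tilde\psi,\hat\varphi)-1/L\ge\mathrm{LR}(\tilde\psi,\hat\varphi)-2/L.$$

∎

### Proof of Corollary 3

We verify (C1)–(C3), enlarging $a$ where necessary. Let $\mathcal I\subset(d/2,\infty)$ be a compact interval whose interior contains all values of $\nu+d/2$, and fix an integer $k>\max\mathcal I$. For a unit vector $v$ and $\beta\in\mathcal I$, define

$$G_v(\beta)=\log\int|e_\omega^*v|^2(\rho^{-2}+\|\omega\|^2)^{-\beta}d\omega.$$

This function is convex in $\beta$. Up to bounded factors, $e^{G_v(\beta)/2}$ is the norm of the functional $u\mapsto\sum v_ju(s_j)$ on the Sobolev space $H^\beta(\mathbb R^d)$.

Suppose that $v$ is supported on locations at least $b/2$ apart, where $b\le1$. The function $u(x)=\sum v_j\chi\{4(x-s_j)/b\}$ satisfies $\sum v_ju(s_j)=1$. Interpolation between $L^2$ and $H^k$ gives $\|u\|_{H^\beta}=O(b^{d/2-\beta})$. Hence

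$$G_v(\beta)\ge(2\beta-d)\log b-O(1). \tag{B.7}$$

Taking $b=n^{-a}$, and using $|e_\omega^*v|^2\le n$, we find that $G_v=O(L)$ on $\mathcal I$ for all unit vectors $v$. This gives the eigenvalue bounds in (8). The rest of regularity was checked in Section 4.1, and the entries of $\Sigma(\theta)$ are uniformly Lipschitz in $\theta$. So (C1) holds.

A convex function that is $O(L)$ on $\mathcal I$ is $O(L)$-Lipschitz on compact subsets of the interior. Thus the logarithms of the eigenvalues $\mu$ of $\Sigma(\psi_0,\rho)^{-1}\Sigma(\psi,\rho)$ are $O(L\|\psi-\psi_0\|)$. The eigenvalues that define $\delta_p$ are $\tanh(\frac12\log\mu)$, so

$$\delta_\infty=O(L\|\psi-\psi_0\|). \tag{B.8}$$

To bound $\delta_2$ from below, let $b\ge4h$ be small. Choose one location within $h$ of each point of $b\mathbb Z^d\cap[0,1]^d$. These locations are at least $b/2$ apart. Form order $b^{-d}$ disjoint cubical blocks, each containing $(k+1)^d$ of them. In each block choose a unit vector that annihilates all polynomials of degree less than $k$. Let $\mathcal V_b$ be the span of these vectors.

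For a unit vector $v\in\mathcal V_b$, the reverse of (B.7) also holds. To see this, split $u\in H^\beta$ into parts $u_1$ and $u_2$ with frequencies below and above $1/b$. The Bramble–Hilbert lemma on each block gives

$$\Big|\sum v_ju_1(s_j)\Big|=O(b^{k-d/2})\,|u_1|_{H^k}=O(b^{\beta-d/2})\,\|u\|_{H^\beta}.$$

Evaluation on a $1/2$-separated set maps $H^\beta$ boundedly into $\ell^2$, because the Matérn matrix of such a set has bounded row sums. Rescaling by $b$ gives the same bound for $u_2$.

Thus the convex function $G_v(\beta)-(2\beta-d)\log b$ is $O(1)$ on $\mathcal I$, and so is $O(1)$-Lipschitz on the parameter range. For every nonzero $v\in\mathcal V_b$,

$$\log\frac{v'\Sigma(\psi,\rho)v}{v'\Sigma(\psi_0,\rho)v}=z_b+O(|\nu-\nu_0|),\qquad z_b=\tau-\tau_0+2(\nu-\nu_0)\log b.$$

Consider $b=4h$ and $b=4Kh$, where $K$ is a large constant, and take the one with the larger $|z_b|$. Then $|z_b|\ge|\nu-\nu_0|\log K$, so the error term is at most $|z_b|/2$. Since $h$ is at least of order $n^{-1/d}$, we also have $\|\psi-\psi_0\|=O(L|z_b|)$.

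By the Courant–Fischer theorem, at least order $h^{-d}$ of the eigenvalues $\mu$ satisfy $|\log\mu|\ge|z_b|/2$. Hence $\delta_2\ge ch^{-d/2}\|\psi-\psi_0\|/L$ for some $c>0$. Together with (B.8), $N\le(2/\gamma)^d$, and $\gamma/h\ge L^{35}$, this gives

$$\delta_2\ge c'N^{1/2}L^{35d/2-2}\,\delta_\infty.$$

Since $35d/2-2>9d+6$, (C2) holds for large $n$.

Finally, for $d\le3$, Matérn measures with the same $\nu$ and the same $\sigma^2/\rho^{2\nu}$ are equivalent on $[0,1]^d$ (H. Zhang 2004, thm. 2). Equivalent Gaussian measures have finite Kullback–Leibler divergence, and this bounds the divergence between any of their finite-dimensional marginals. So (C3) holds at the two extreme values of $\rho$. The matrix $\Sigma(\psi_0,\rho)$ increases with $\rho$ in the order $\preceq$. Its ordered eigenvalues relative to $\Sigma(\theta_0)$ therefore lie between 1 and those at the corresponding extreme, which gives (C3) for all $\rho$. ∎
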